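\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{eg}{Example}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ang}[1]{\left\langle#1\right\rangle}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\Ext}{\mathit{Ext}}
\newcommand{\End}{\mathit{End}}
\newcommand{\Claim}{\mathit{Claim}}

\begin{document}

\title{Dialogue Semantics for Prioritised Default Logic:\\ Full Abstraction and the Cost of Distributed Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give prioritised default logic (PDL) a semantics in which a theory is a strategy for a dialogue in a public vocabulary, and each assertion carries the rank of its weakest link. Each agent has finitely many totally ordered defaults, placed on a common scale on which no rank is used by two agents. In first order logic, we prove that the dialogue yields the extension of the pooled theories, and that two theories can replace each other in every context iff they have the same strategy. For propositional theories with $s$ public atoms, we characterise the strategies that arise and determine how much communication dialogue saves. For fixed $s$ and $2\leq r<2^s$, the best $r$-message protocol for a public query on theories with $b$ ranks uses $b^t$ bits up to a logarithmic factor, where $t=\lfloor(2^s-2)/(r-1)\rfloor$. With $2^s$ messages the cost falls to $O(\log b)$. If the defaults have no antecedents, two messages achieve this cost. If the priorities are partial and $s\geq2$, sceptical inference needs $\Omega(b)$ bits however many messages are sent.
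\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A standard reason for recasting a non-monotonic logic in Dung's argumentation theory \cite{Dung} is that inference can then be distributed. Agents keep their own knowledge bases and reach their joint conclusions through dialogue \cite{Prakken,BH}. With this aim, Young, Modgil and Rodrigues \cite{YMR15,YMR16} proposed a representation of Brewka's \emph{prioritised default logic} (PDL) \cite{Brewka} in the ASPIC$^+$ framework \cite{MP}. They ended \cite{YMR15} by asking what exactly is gained, relative to traditional methods, when agents with PDL theories reason together by arguing.

Later work has concentrated on which orderings of arguments reproduce PDL \cite{Liao,Pardo}. There the arguments are built from a single theory, so the agents' knowledge has in effect been pooled already. This leaves open whether dialogue is needed at all. In classical logic it is not. By Craig's interpolation theorem, an agent can send its consequences in the shared vocabulary once, and has nothing more to contribute \cite{AM}.

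In this paper we show that PDL does need dialogue, and we determine how much. We assume that each agent has finitely many totally ordered defaults. Defaults of different agents are compared on a common scale of ranks, and no rank is used by two agents. An agent reasons privately until it obtains something new in the public vocabulary. It offers this conclusion together with the lowest rank used on the way, and the strongest offer is accepted. Every theory thus defines a \emph{strategy}. We prove the following.
\begin{enumerate}
\item \emph{Representation} (Theorem \ref{thm:rep}). Pooling first order theories corresponds to taking the pointwise maximum of their strategies. The resulting dialogue yields the pooled extension.
\item \emph{Full abstraction} (Theorem \ref{thm:fa}). Two first order theories give the same public conclusions in every context iff they have the same strategy. So every compositional account of PDL in this setting must determine the strategy, including the weakest links.
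\item \emph{Definability} (Theorem \ref{thm:def}). In propositional logic with a finite public vocabulary, the strategies of theories are exactly those that satisfy a simple regularity condition.
\item \emph{The cost of inference} (Theorem \ref{thm:tradeoff}, Corollary \ref{cor:tradeoff}). Let two propositional agents share $s\geq2$ atoms and use $b\geq4$ ranks, and put $N:=2^s$. Deciding a public query costs $\Theta(N\log(bN))$ bits when the number of messages is free. With $2\leq r<N$ messages the cost is
\[
(bN)^{t}\cdot 2^{\pm O(t\log r+\log\log b)},\qquad\text{where }t=\left\lfloor\frac{N-2}{r-1}\right\rfloor .
\]
For fixed $s$ and $r$ it lies between $\Omega(b^t)$ and $O(b^t\log b)$.
\end{enumerate}
Dialogue is therefore exponentially cheaper than the best one-way summary of a theory. The lower bounds hold for all protocols, even randomised ones, whether or not their messages are arguments. We also show that the need for dialogue disappears when defaults have no antecedents, and that with partial priorities no dialogue has cost $o(b)$ (Theorems \ref{thm:super} and \ref{thm:partial}).

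The closest earlier decompositions of default logic are Turner's splitting theorem \cite{Turner96} and Amir's interpolation theorems \cite{Amir}. They concern unprioritised theories, and where they divide the defaults, they require information to flow in one direction. Replaceability has been studied as strong equivalence, for Reiter's logic \cite{Turner01} and for logic programs with preferences \cite{FK}. The idea of denoting a program by its interactions with an environment comes from programming language semantics \cite{AJM,HO}. In particular, our dialogues resemble the sequences that de Boer and Palamidessi use for concurrent constraint programs \cite{dBP}, though those have no priorities or consistency tests. Our lower bounds are reductions from known problems in communication complexity, chiefly pointer chasing \cite{NW}.

In Section \ref{sec:back} we review PDL and define pooling. In Section \ref{sec:to} we pass from theories to strategies and prove the first two results. In Section \ref{sec:from} we pass from strategies back to theories. In Section \ref{sec:cost} we use both directions to bound the cost of distributed inference. Section \ref{sec:disc} discusses limitations and future work. Appendix \ref{app:pc} proves the pointer chasing bound in the form that we need.

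\section{Background}\label{sec:back}

We write $[n]$ for $\set{1,\ldots,n}$, $\rat$ for the rationals and $X-Y$ for set difference. Logarithms are to base 2. The underlying logic is either first order logic with equality, where nullary predicates are allowed, or propositional logic. Sections \ref{sec:back} and \ref{sec:to} apply to both. $\Th(X)$ is the set of sentences entailed by $X$ in the signature at hand.

\subsection{Prioritised Default Logic}

We use the formulation of PDL in \cite{YMR15}. We write the closed normal default $\frac{\theta:\phi}{\phi}$ as $\theta\Rightarrow\phi$, and call $\theta$ its \emph{antecedent} and $\phi$ its \emph{consequent}. It is \emph{active} in a deductively closed set $E$ iff $\theta\in E$, $\phi\notin E$ and $\neg\phi\notin E$. \emph{Applying} it gives $\Th(E\cup\set{\phi})$.

Let $W$ be a consistent, possibly infinite, set of sentences called \emph{facts}. Let $D$ be a finite indexed family of defaults, and let $\prec$ be a strict total order on $D$, where greater means more prioritised. The \emph{extension} is obtained from $\Th(W)$ by repeatedly applying the $\prec$-greatest active default until none is active. It is consistent. If $\prec$ is only partial, a sentence is \emph{sceptically inferred} iff it is in the extension for every linearisation of $\prec$. Partial orders will appear only in Section \ref{sec:partial}.

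\subsection{Agents and Pooled Theories}

Fix a \emph{public signature} $\Sigma$. Sentences over $\Sigma$ are called \emph{public}.

\begin{dfn}
A \emph{(ranked) theory} is $T=\ang{D,W,\prec,\rho}$. Here $D$, $W$ and the total order $\prec$ are as above, over a signature $\Sigma_T\supseteq\Sigma$, and the \emph{rank} function $\rho:D\to\rat$ satisfies $\rho(d)\leq\rho(d')$ whenever $d\prec d'$. The extension of $T$ is written $\Ext(T)$.

Theories $T_1$ and $T_2$ are \emph{compatible} iff $\Sigma_{T_1}\cap\Sigma_{T_2}=\Sigma$, no rank is used by both, and $W_1\cup W_2$ is consistent. Their \emph{pool} $T_1\oplus T_2$ has the facts $W_1\cup W_2$ and the disjoint union of the defaults. Defaults keep their ranks. Those from the same theory keep their order, and those from different theories are ordered by rank.
\end{dfn}

Every division of a totally ordered PDL theory between two agents is of this form. One takes $\Sigma$ to be the symbols they share, and the rank of a default to be its position in the order.

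\subsection{Interpolation}

The \emph{public part} $\pi(X)$ of a set of sentences $X$ is the set of public sentences that it entails. A \emph{claim} is a consistent set $\Gamma$ with $\pi(\Gamma)=\Gamma$. A \emph{state} of $T$ is a consistent, deductively closed set of $\Sigma_T$-sentences. The following lemma is standard (see e.g.\ \cite{Amir,AM}).

\begin{lem}\label{lem:craig}
Let $X$ and $Y$ be sets of sentences over signatures $\Sigma_1$ and $\Sigma_2$ with $\Sigma_1\cap\Sigma_2=\Sigma$.
\begin{enumerate}
\item $X\cup Y$ and $X\cup\pi(Y)$ entail the same $\Sigma_1$-sentences.
\item $\pi(X\cup Y)=\pi(\pi(X)\cup\pi(Y))$. In particular, $\pi(X\cup\Delta)=\Delta$ for every claim $\Delta\supseteq\pi(X)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $X\cup Y$ entail the $\Sigma_1$-sentence $\phi$. By compactness, $\eta\models\xi\to\phi$ for finite conjunctions $\xi$ from $X$ and $\eta$ from $Y$. Craig's theorem \cite{Craig} gives a public $\gamma$ with $\eta\models\gamma$ and $\gamma\models\xi\to\phi$, so $X\cup\pi(Y)\models\phi$. The converse is trivial. For the second statement, use the first to replace $Y$ by $\pi(Y)$, and again to replace $X$ by $\pi(X)$.
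\end{proof}

\section{From Prioritised Default Logic to Dialogues}\label{sec:to}

We now associate a strategy with each theory. We then prove that it records exactly what other agents can observe of the theory.

\subsection{Offers and Weakest Links}

Let $E$ be a state of $T$. The \emph{run from $E$} is the sequence $E=E_0\subset\cdots\subset E_k$, where $E_i$ results from applying the greatest default $d_i$ that is active in $E_{i-1}$. It stops as soon as $\pi(E_k)\neq\pi(E)$ or no default is active. We put $\End(E):=E_k$.

If $\pi(E_k)\neq\pi(E)$, the \emph{offer at $E$} is the pair
\begin{align}
\Big(\min_{1\leq i\leq k}\rho(d_i),\ \pi(E_k)\Big),
\end{align}
whose first component is its \emph{strength}. Otherwise the offer is a \emph{pass}, which has strength $-\infty$.

For a rational $u$ that is at least the strength of the offer, let $E^u:=E_j$, where $j\leq k$ is greatest such that $d_1,\ldots,d_j$ all have rank above $u$. Intuitively, this is how far the agent has got when somebody else speaks with strength $u$. If the offer is not a pass then $j<k$. So in all cases $\pi(E^u)=\pi(E)$.

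A run may apply defaults that are irrelevant to what it offers. Its strength is nevertheless a weakest link in the sense of ASPIC$^+$. Recall that an argument is a finite derivation from premises by strict and defeasible rules.

\begin{lem}\label{lem:wl}
Let the offer at $E$ be $(w,\Gamma)$ and let $\gamma\in\Gamma-\pi(E)$. Consider the arguments with premises in $E$, classical strict rules, and defeasible rules among $d_1,\ldots,d_k$. Some of them conclude $\gamma$, and in each that does, the least rank of a defeasible rule is $w$.
\end{lem}
\begin{proof}
By compactness and induction on $i$, every member of $E_i$ has such an argument. Let $d_j$ be the $\prec$-least default of the run, so $\rho(d_j)=w$. For $i>j$, the default $d_i$ is not active in $E_{j-1}$, as it would have been preferred to $d_j$. It is active in the larger set $E_{i-1}$, so its antecedent is not in $E_{j-1}$. By induction on arguments, an argument that avoids $d_j$ has its conclusion in $E_{j-1}$. As $\gamma\notin E_{j-1}$, every argument for $\gamma$ uses $d_j$.
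\end{proof}

\subsection{Dialogues and Strategies}

A \emph{move} is a pair $(u,\Gamma)$ of a strength $u\in\rat$ and a claim. A \emph{dialogue} is a sequence
\[
h=(\Gamma_0)(u_1,\Gamma_1)\cdots(u_k,\Gamma_k),\qquad k\geq0,\qquad\Gamma_0\subsetneq\Gamma_1\subsetneq\cdots\subsetneq\Gamma_k,
\]
of an \emph{opening} claim followed by moves. We put $\Claim(h):=\Gamma_k$.

\begin{dfn}
A \emph{strategy} $\sigma$ consists of a claim, called its \emph{base}, and an offer $\sigma(h)$ for each \emph{legal} dialogue $h$. The offer is a pass or a move that can be appended to $h$. The legal dialogues are defined inductively.
\begin{enumerate}
\item $(\Gamma_0)$ is legal iff $\Gamma_0$ contains the base.
\item $hm$ is legal iff $h$ is legal and either $m=\sigma(h)$, or $m$ is strictly stronger than $\sigma(h)$. We call $m$ an \emph{own move} in the first case and an \emph{interruption} in the second.
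\end{enumerate}
The \emph{play} of $\sigma$ opens with the base and appends own moves until $\sigma$ passes.
\end{dfn}

\begin{dfn}
The strategy $\sigma_T$ of a theory $T$ has base $\pi(W)$, and $\sigma_T(h)$ is the offer at the state $S_T(h)$, where
\begin{align*}
S_T((\Gamma_0))&:=\Th(W\cup\Gamma_0),\\
S_T(hm)&:=\End(S_T(h))&&\text{if $m$ is an own move,}\\
S_T(hm)&:=\Th(S_T(h)^u\cup\Delta)&&\text{if $m=(u,\Delta)$ is an interruption.}
\end{align*}
\end{dfn}

By Lemma \ref{lem:craig} and induction, $S_T(h)$ is a state with public part $\Claim(h)$.

Suppose that $\sigma_1$ and $\sigma_2$ have jointly consistent bases and never offer moves of equal strength. Their \emph{maximum} $\sigma_1\vee\sigma_2$ has as its base the claim generated by the two bases, and offers the stronger of $\sigma_1(h)$ and $\sigma_2(h)$. This is well defined, since by induction a dialogue that is legal for the maximum is legal for both. Its play is the dialogue in which both agents state their public facts, and then the stronger offer is accepted at each turn.

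\begin{eg}
We divide the five defaults that \cite{YMR15} uses against the disjoint elitist order. Let $\Sigma=\set{a_1,a_2,a_4}$. Alice has $a_3\Rightarrow a_4$, $\top\Rightarrow a_3$ and $a_1\Rightarrow\neg(a_2\wedge a_4)$, with ranks 2, 3 and 5. Bob has $\top\Rightarrow a_1$ and $a_1\Rightarrow a_2$, with ranks 1 and 4. There are no facts. Showing only what is new in each claim, the play is:
\begin{center}
\begin{tabular}{c|ccc}
Turn & Alice offers & Bob offers & Accepted\\\hline
1 & $(2,a_4)$ & $(1,a_1)$ & $a_4$\\
2 & pass & $(1,a_1)$ & $a_1$\\
3 & $(5,\neg a_2)$ & $(4,a_2)$ & $\neg a_2$
\end{tabular}
\end{center}
Both then pass. The pooled extension is $\Th(\set{a_1,\neg a_2,a_3,a_4})$. Alice knows $a_3$ but has never mentioned it.
\end{eg}

\begin{eg}\label{eg:timing}
Bob's reply can depend on the strength of a move as well as on its claim. By default he privately books a trip: $\top\Rightarrow p$, of rank 2. If a meeting is announced, he stays to chair it: $a\Rightarrow\neg p\wedge c$, of rank 4. Let $\Sigma=\set{a,c}$. If Alice asserts $a$ with strength 3, Bob offers $c$. If she asserts $a$ with strength 1, he has already adopted $p$, and he passes.
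\end{eg}

\subsection{The Representation Theorem}

We first describe how two runs interleave.

\begin{lem}\label{lem:merge}
Let $X$ and $Y$ be states of compatible theories $T_1$ and $T_2$, with $\pi(X)=\pi(Y)$. Let their offers have strengths $w_1\geq w_2$. Then $E:=\Th(X\cup Y)$ is a state of $T_1\oplus T_2$, and:
\begin{enumerate}
\item the offer at $E$ is the offer at $X$;
\item $E^u=\Th(X^u\cup Y^u)$ for every rational $u\geq w_1$;
\item $\End(E)=\Th(\End(X)\cup\End(Y))$ if both offers are passes, and otherwise $\End(E)=\Th(\End(X)\cup Y^{w_1})$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $X_i$ and $Y_j$ be states on the two runs whose public part is still $\pi(X)$. By Lemma \ref{lem:craig}, $\Th(X_i\cup Y_j)$ restricts to $X_i$ on $\Sigma_{T_1}$ and to $Y_j$ on $\Sigma_{T_2}$. So it is consistent, and its active defaults are those of $T_1$ active in $X_i$ and those of $T_2$ active in $Y_j$. Call the next default of a run, if there is one, its \emph{head}. It follows that the run from $E$ always applies the greater of the heads.

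Let $u\geq w_1$, and consider the prefixes of the two runs that lead to $X^u$ and $Y^u$. Neither changes the public part. While one of them is unfinished, some head has rank above $u$. The greater head then has rank above $u$, and so belongs to its prefix. The run from $E$ therefore begins by interleaving the two prefixes, and reaches $\Th(X^u\cup Y^u)$. There, any remaining head has rank at most $u$.

If both offers are passes, take $u$ below all ranks. Both runs are then exhausted, which gives statements 1 and 3. Otherwise take $u=w_1$. The head for $T_1$ now has rank exactly $w_1$. The head for $T_2$, if any, has rank strictly below $w_1$, because no rank is shared. All remaining defaults in the run from $X$ have rank at least $w_1$, so they are applied consecutively. The run from $E$ ends at $\Th(\End(X)\cup Y^{w_1})$, and its least rank is $w_1$. By Lemma \ref{lem:craig}, its final public part is $\pi(\End(X))$. This gives statements 1 and 3. Statement 2 now follows from the previous paragraph.
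\end{proof}

\begin{thm}[Representation]\label{thm:rep}
Let $T_1$ and $T_2$ be compatible theories and let $T:=T_1\oplus T_2$.
\begin{enumerate}
\item $\sigma_T=\sigma_{T_1}\vee\sigma_{T_2}$.
\item The play $h$ of this strategy is finite, and $\pi(\Ext(T))=\Claim(h)$. For $i=1,2$, the $\Sigma_{T_i}$-sentences in $\Ext(T)$ are exactly those in $\End(S_{T_i}(h))$.
\end{enumerate}
\end{thm}
\begin{proof}
The bases agree by Lemma \ref{lem:craig}. We show by induction that each $h$ that is legal for $\sigma_T$ is legal for both agents, and that
\begin{align}\label{eq:inv}
S_T(h)=\Th(S_{T_1}(h)\cup S_{T_2}(h)).
\end{align}
This is clear for openings. Assume it for $h$, and put $X:=S_{T_1}(h)$ and $Y:=S_{T_2}(h)$. Both have public part $\Claim(h)$. By Lemma \ref{lem:merge}(1), $\sigma_T(h)$ is the stronger of the two offers, which we may take to be that of $T_1$.

An interruption of $T$ interrupts both agents, and preserves Equation \ref{eq:inv} by Lemma \ref{lem:merge}(2). An own move $(w,\Gamma)$ of $T$ is an own move of $T_1$ and interrupts $T_2$. The agents' new states are $\End(X)$ and $\Th(Y^w\cup\Gamma)$. As $\Gamma\subseteq\End(X)$, Equation \ref{eq:inv} is preserved by Lemma \ref{lem:merge}(3). This proves the first statement.

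The runs of $T$ along its play, placed end to end, form the construction of $\Ext(T)$. So the play $h$ is finite and $\Ext(T)=\End(S_T(h))$. Both agents pass at $h$, and the second statement follows from Lemmas \ref{lem:merge}(3) and \ref{lem:craig}.
\end{proof}

By induction, the theorem extends to any finite number of pairwise compatible agents whose facts are jointly consistent.

\subsection{The Full Abstraction Theorem}

Theorem \ref{thm:rep} shows that a strategy contains enough information for pooling. We now show that none of this information can be dropped. Call $T$ and $T'$ \emph{interchangeable} iff $\pi(\Ext(T\oplus C))=\pi(\Ext(T'\oplus C))$ for every theory $C$ that is compatible with both.

\begin{thm}[Full Abstraction]\label{thm:fa}
Theories $T$ and $T'$ are interchangeable iff $\sigma_T=\sigma_{T'}$. If the strategies differ, there are a theory $C$ compatible with both and a public sentence $\delta$ such that one of $\Ext(T\oplus C)$ and $\Ext(T'\oplus C)$ contains $\delta$ and the other contains $\neg\delta$.
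\end{thm}
\begin{proof}
Equal strategies give interchangeable theories by Theorem \ref{thm:rep}. Suppose that the strategies differ. Call a rank \emph{fresh} iff neither $T$ nor $T'$ uses it.

\medskip\noindent\textit{1. The bases differ:} By symmetry, take $\delta\in\pi(W)-\pi(W')$. Let $C$ have no facts and the single default $\top\Rightarrow\neg\delta$, ranked above all others. Then $\delta\in\Ext(T\oplus C)$ and $\neg\delta\in\Ext(T'\oplus C)$.

\medskip\noindent\textit{2. The bases agree:} There is then a shortest dialogue $h=(\Gamma_0)(u_1,\Gamma_1)\cdots(u_k,\Gamma_k)$ that is legal for both and has $\sigma_T(h)\neq\sigma_{T'}(h)$. By minimality, the set $I\subseteq[k]$ of positions of interruptions is the same for both theories. Raising some $u_i$ with $i\in I$ by a sufficiently small amount changes neither legality nor any state. So we may assume that these $u_i$ are fresh. We construct $C$ so that it first steers the play to $h$, and then exploits the difference.

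\medskip\noindent\textit{2.1 Steering the play:} Let $\gamma_0:=\top$, and choose $\gamma_i\in\Gamma_i-\Gamma_{i-1}$ for $i\in[k]$. Take new atoms $p_i$ for $i\in I$. The facts of $C$ are
\[
W_C:=\Gamma_0\cup\set{p_i\to\gamma\mid i\in I,\ \gamma\in\Gamma_i}.
\]
For each $i\in I$, $C$ has the default $\gamma_{i-1}\Rightarrow p_i$ of rank $u_i$. It also has one \emph{test default}, chosen below, whose antecedent is public and lies in no $\Gamma_i$ with $i<k$. Defaults of equal rank are ordered arbitrarily.

For $0\leq i\leq k$, let $h_i$ be the prefix of $h$ with $i$ moves, and let
\[
Z_i:=\Th(W_C\cup\Gamma_i\cup\set{p_j\mid j\in I,\ j\leq i}).
\]
A model of $\Gamma_i$ expands to a model of $Z_i$ by making $p_j$ true iff $j\leq i$. Hence $\pi(Z_i)=\Gamma_i$. In particular $\pi(W_C)=\Gamma_0$. So $C$ is compatible with both theories by Lemma \ref{lem:craig}, and both plays open with $\Gamma_0$.

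We have $S_C(h_0)=Z_0$. Suppose that $S_C(h_i)=Z_i$ with $i<k$. The test default is not active in $Z_i$. Nor is $\gamma_{j-1}\Rightarrow p_j$ for $j\leq i$, whose consequent is known, or for $j\geq i+2$, whose antecedent is not known. If $i+1\notin I$, then $C$ passes with an empty run, and the other agent's own move $(u_{i+1},\Gamma_{i+1})$ is played. If $i+1\in I$, then $\gamma_i\Rightarrow p_{i+1}$ is active and leads to $Z_{i+1}$. So $C$ offers $(u_{i+1},\Gamma_{i+1})$, which beats the other agent's offer. In both cases $S_C(h_{i+1})=Z_{i+1}$.

Both plays therefore reach $h$. From then on, only the test default of $C$ can be active. Let $w$ and $w'$ be the strengths of $\sigma_T(h)$ and $\sigma_{T'}(h)$.

\medskip\noindent\textit{2.2 The strengths differ:} By symmetry, let $w>w'$ and $\sigma_T(h)=(w,\Delta)$. Choose $\delta\in\Delta-\Gamma_k$. Then $\neg\delta\notin\Gamma_k$, since $\Delta$ is consistent. Let the test default be $\gamma_k\Rightarrow\neg\delta$, with a fresh rank strictly between $w'$ and $w$. At $h$, the theory $C$ offers a claim containing $\neg\delta$. This offer loses against $T$ and wins against $T'$.

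\medskip\noindent\textit{2.3 The strengths agree:} The offers are then $(w,\Delta)$ and $(w,\Delta')$ with $\Delta\neq\Delta'$. By symmetry, take $\delta\in\Delta-\Delta'$. Choose $\delta'\in\Delta'-\Gamma_k$, and let the test default be $\delta'\Rightarrow\neg\delta$, ranked above all others. Now $C$ passes at $h$. Against $T$, the next claim is $\Delta$, which contains $\delta$. Against $T'$, the next claim is $\Delta'$. Either it contains $\neg\delta$, or the test default becomes active and $C$ asserts $\neg\delta$ in the following move.

\medskip
In both cases, Theorem \ref{thm:rep} gives $\delta\in\Ext(T\oplus C)$ and $\neg\delta\in\Ext(T'\oplus C)$. As extensions are consistent, the theories are not interchangeable.
\end{proof}

\begin{cor}
Let $\mu$ be any map on theories such that $\pi(\Ext(T\oplus C))$ is determined by $\mu(T)$ and $\mu(C)$ whenever $T$ and $C$ are compatible. Then $\mu(T)$ determines $\sigma_T$.
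\end{cor}
\begin{proof}
If $\mu(T)=\mu(T')$, then $T$ and $T'$ are interchangeable.
\end{proof}

\subsection{Summary}

Up to interchangeability, a theory is a strategy, and pooling is the maximum of strategies. Young et al.\ \cite{YMR15} showed that the usual weakest link ordering of whole arguments does not capture PDL. By Lemma \ref{lem:wl} and Theorem \ref{thm:fa}, the weakest link is exactly the observable strength of an offer, provided that it is measured from the agent's state after the last public move.

\section{From Dialogues to Prioritised Default Logic}\label{sec:from}

We now determine which strategies belong to theories. For the rest of the paper, the logic is propositional and $\Sigma$ has $s\geq1$ atoms. We put $N:=2^s$. A claim is determined by its non-empty set of models among the $N$ public valuations, and we also treat it as a single sentence. Each move \emph{excludes} at least one more valuation, so a dialogue has at most $N-1$ moves.

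\subsection{Regular Strategies}

Fix a non-empty set of ranks $F=\set{c_1>\cdots>c_n}$. The \emph{level} $\ell(u)$ of $u\in\rat$ is the number of members of $F$ strictly above $u$. For each $0\leq j\leq n$, choose a \emph{representative} $\bar u_j\notin F$ of level $j$.

A theory with ranks in $F$ has two evident limitations. It perceives only the level of an interruption. Further, an interruption of level 0 leaves it no time to record what it has just heard. We express this by defining, for a given strategy, the \emph{reduct} $h^\flat$ of a legal dialogue $h$.
\begin{enumerate}
\item $(\Gamma_0)^\flat:=(\Gamma_0)$, and $(hm)^\flat:=h^\flat m$ for an own move $m$.
\item Let $m=(u,\Delta)$ be an interruption. If $\ell(u)=0$ and $h$ does not end in an own move, then $(hm)^\flat$ is $h^\flat$ with its last claim replaced by $\Delta$. Otherwise $(hm)^\flat:=h^\flat(\bar u_{\ell(u)},\Delta)$.
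\end{enumerate}

\begin{dfn}
A strategy $\sigma$ is \emph{$F$-regular} iff all the moves it offers have strength in $F$, and for every legal $h$ the reduct $h^\flat$ is legal and $\sigma(h^\flat)=\sigma(h)$.
\end{dfn}

\subsection{The Definability Theorem}

We show that there are no other limitations. An \emph{$F$-script} is any function $\tau$ that assigns to each dialogue either a pass, or a move with strength in $F$ that can be appended to it.

\begin{lem}\label{lem:script}
For every $F$-script $\tau$ and claim $B$, there is a theory $T$ with ranks in $F$ such that $\sigma_T$ has base $B$ and $\sigma_T(h)=\tau(h^\flat)$ for every legal $h$.
\end{lem}
\begin{proof}
\textit{1. The construction:} For a dialogue $g$, let $k(g):=k$ if $\tau(g)$ has strength $c_k$, and $k(g):=n+1$ if it is a pass. We grow a tree from a root. Its other nodes are pairs $(g,j)$ with $0\leq j<k(g)$. Each node $\nu$ has a private atom $p_\nu$, and each edge from $\nu$ to $\nu'$ carries a default.
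\begin{itemize}
\item \emph{Listening edges} go from the root to $((\Delta),0)$ for each claim $\Delta\supseteq B$, and from $(g,j)$ to $(g(\bar u_j,\Delta),0)$ for each claim $\Delta\supsetneq\Claim(g)$. The default is $p_\nu\wedge\Delta\Rightarrow p_{\nu'}$, of rank $c_1$.
\item \emph{Waiting edges} go from $(g,j-1)$ to $(g,j)$ for $1\leq j<k(g)$. The default is $p_\nu\Rightarrow p_{\nu'}$, of rank $c_j$.
\item If $\tau(g)=(c_k,\Gamma)$, a \emph{speaking edge} goes from $(g,k-1)$ to $(g\,\tau(g),0)$. The default is $p_\nu\Rightarrow p_{\nu'}\wedge\Gamma$, of rank $c_k$.
\end{itemize}
Parents are unique because the representatives are distinct and lie outside $F$. The tree is finite because dialogues have bounded length. Within rank $c_1$, the listening defaults have the highest priority, and among them a claim $\Delta$ with fewer models has higher priority. Other ties are broken arbitrarily. The facts $W$ are $B$, the atom of the root, $p_{\nu'}\to p_\nu$ for each edge from $\nu$ to $\nu'$, and $\neg(p_{\nu'}\wedge p_{\nu''})$ for distinct siblings $\nu'$ and $\nu''$.

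\medskip\noindent\textit{2. The runs:} Write $\ang{\nu,\Gamma}$ for $\Th(W\cup\set{p_\nu}\cup\Gamma)$, where the claim $\Gamma$ contains $B$, and contains $\Claim(g)$ if $\nu=(g,j)$. This state has public part $\Gamma$. It entails exactly the node atoms of $\nu$ and its ancestors. It refutes exactly those of the nodes incomparable with $\nu$. An edge that leaves a proper ancestor of $\nu$ has its consequent entailed or refuted. So only edges that leave $\nu$ can be active. We need two cases.
\begin{enumerate}
\item[(a)] From $\ang{(g,0),\Claim(g)}$, no listening edge is active during the run. The run follows the waiting edges and then the speaking edge, if there is one. Its offer is $\tau(g)$. If this is a move, the run ends in $\ang{(g\,\tau(g),0),\Claim(g\,\tau(g))}$. An interruption $(u,\Delta)$ leads to $\ang{(g,\ell(u)),\Delta}$.
\item[(b)] Suppose that a listening edge goes from $\nu$ to $(g,0)$. From $\ang{\nu,\Claim(g)}$, the run first takes this edge, since its claim is the strongest one entailed. It then continues as in (a). The extra step has rank $c_1$. So the offer, the end state, and the effect of interruptions of positive level are as in (a). An interruption $(u,\Delta)$ of level 0 leads to $\ang{\nu,\Delta}$.
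\end{enumerate}

\noindent\textit{3. The induction:} We claim that $S_T(h)$ is the initial state in (a) for $g=h^\flat$ if $h$ ends in an own move, and the initial state in (b) for $g=h^\flat$ otherwise. For an opening this holds with $\nu$ the root. An own move preserves it by (a) and (b). An interruption that leads to $\ang{(g,\ell(u)),\Delta}$ gives case (b) for $g(\bar u_{\ell(u)},\Delta)$. An interruption of level 0 in case (b) gives case (b) for $g$ with its last claim replaced by $\Delta$. These are the clauses that define the reduct. So the claim holds, and $\sigma_T(h)=\tau(h^\flat)$.
\end{proof}

\begin{thm}[Definability]\label{thm:def}
In propositional logic with a finite public signature, a strategy is the strategy of a theory with ranks in $F$ iff it is $F$-regular.
\end{thm}
\begin{proof}
($\Leftarrow$) Extend $\sigma$ to a script by passing on illegal dialogues, and apply Lemma \ref{lem:script} with the base of $\sigma$. By induction on length, $\sigma$ and $\sigma_T$ have the same legal dialogues and the same reducts, and $\sigma_T(h)=\sigma(h^\flat)=\sigma(h)$.

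($\Rightarrow$) Let $T$ have ranks in $F$. The moves it offers have strength in $F$. We show by induction that $h^\flat$ is legal, that it ends in an own move iff $h$ does, and that $S_T(h^\flat)=S_T(h)$. Openings and own moves are immediate. Let $(u,\Delta)$ be an interruption after $h$, and let $E:=S_T(h)$.

Suppose that the reduct appends $(\bar u_{\ell(u)},\Delta)$. The representative lies outside $F$ and has the same members of $F$ above it as $u$. So it also interrupts, and it gives the same state $E^u$.

Suppose instead that the reduct replaces the last claim $\Gamma$ of $h^\flat$. Then $E^u=E$. Also $E=\Th(X\cup\Gamma)$, where $X$ is $W$ or the state at which the last move of $h^\flat$ interrupted. Replacing $\Gamma$ by $\Delta\supseteq\Gamma$ keeps $h^\flat$ legal, and gives the state $\Th(X\cup\Delta)=\Th(E^u\cup\Delta)$.
\end{proof}

The next section uses the following consequence.

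\begin{cor}\label{cor:scripts}
Let $b\geq4$. Let $\tau_A$ and $\tau_B$ be scripts whose strengths are respectively even and odd members of $[b-2]$. There are compatible theories $T_A$ and $T_B$, with respectively even and odd ranks in $[b]$, whose play opens with the tautologies and appends the stronger of $\tau_A(h)$ and $\tau_B(h)$ until both pass. Each theory depends only on its own script.
\end{cor}
\begin{proof}
Apply Lemma \ref{lem:script} twice, with the trivial base and disjoint private atoms, taking $F$ to be the even or the odd members of $[b]$. For each agent, the strengths available to the other have distinct positive levels, and we choose them as representatives. Then $h^\flat=h$ along the play, for both agents.
\end{proof}

\section{On the Cost of Distributed Inference}\label{sec:cost}

\subsection{The Problem}

Let $b\geq4$. Alice and Bob hold compatible propositional theories $T_A$ and $T_B$, of any size. Her ranks are even members of $[b]$, and his are odd. This convention costs at most a factor of two in the number of ranks. They wish to decide whether a public sentence $q$, known to both, is in $\Ext(T_A\oplus T_B)$.

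In an \emph{$r$-message protocol}, the agents alternately send self-delimiting bit strings. The first speaker is fixed in advance, and the last bit of message $r$ is the answer. Local computation is free. The \emph{cost} is the worst-case total number of bits. The case $r=2$ covers every method in which one agent sends its theory, or any summary of it, and the other draws the conclusion.

Let $\mathsf D_r$ be the least cost of a deterministic $r$-message protocol, for the hardest $q$. Let $\mathsf R_r\leq\mathsf D_r$ be the same quantity for protocols that use shared randomness and err with probability at most $1/3$ on each input.

Our main lower bounds use \emph{pointer chasing} with parameters $M$ and $r\geq2$. Its input consists of $f_1\in[M]$, functions $f_2,\ldots,f_{r-1}:[M]\to[M]$, and a function $f_r:[M]\to\set{0,1}$. Put $x_1:=f_1$ and $x_i:=f_i(x_{i-1})$. The answer is $x_r$. Each $f_i$ is given to the agent who \emph{receives} message $i$. The following is a version of the theorem of Nisan and Wigderson \cite{NW}.

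\begin{lem}\label{lem:pc}
Every randomised $r$-message protocol for this problem has cost at least $M/(36r^2)-r\log M$.
\end{lem}
\begin{proof}
See Appendix \ref{app:pc}.
\end{proof}

\subsection{The Trade-off Theorem}

\begin{thm}[Trade-off]\label{thm:tradeoff}
Let $2\leq r\leq N$, $t:=\lfloor(N-2)/(r-1)\rfloor$ and $a:=\lfloor b/2\rfloor-1$.
\begin{enumerate}
\item $\mathsf D_r=O\big(r\,(N+\log b)\,(N(b+2))^t\big)$, with an absolute constant.
\item If $r<N$, then $\mathsf R_r\geq M/(36r^2)-r\log M$, both for $M=t!\,a^t$ and for $M=(aN/2)^{\lfloor t/2\rfloor}$.
\end{enumerate}
\end{thm}
\begin{proof}
\textit{1. The upper bound:} By Theorem \ref{thm:rep} it suffices to find the play, all of whose strengths lie in $[b]$. We consider only dialogues with such strengths.

The first speaker sends its base, and a table of its offers at all dialogues that exclude at most $t$ valuations. Illegal dialogues get a dummy entry. The receiver computes the opening. Using the table and its own strategy, it then extends the play for as long as the current prefix is in the table.

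In each of messages $2,\ldots,r-1$, the sender reports the part of the play that it has just computed. It adds a table of its offers at the known prefix, and at all continuations that exclude at most $t$ further valuations. The receiver extends the play as before.

After message $j$, the receiver knows the whole play or a prefix that excludes at least $j(t+1)$ valuations. Now $(r-1)(t+1)\geq N-1$, and no move is possible once $N-1$ valuations are excluded. So the receiver of message $r-1$ knows the whole play, and sends the answer.

A dialogue in a table is described by listing its newly excluded valuations in order of exclusion. Each is tagged as belonging to the opening, as starting a move of one of the $b$ strengths, or as continuing the current move. So a table has at most $\sum_{j\leq t}(N(b+2))^j\leq2(N(b+2))^t$ entries. A report has at most $t+1$ moves and an opening. Each of these items takes $O(N+\log b)$ bits, and the bound follows.

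\medskip\noindent\textit{2. The lower bound:} We reduce from pointer chasing. Reserve two public valuations, and let $q$ be a sentence whose only model is the first of them. Each agent turns its input into a script as in Corollary \ref{cor:scripts}, where it has at least $a$ strengths available. The play has $r$ phases.

In phase $i<r$, the holder of $f_i$ makes a fixed number of moves while the other agent passes. Each move excludes one unreserved valuation, and together the moves encode $x_i$. The speaker can find $x_i$ from its input and the previous phase. We use one of two codes.
\begin{itemize}
\item As $(r-1)t\leq N-2$, each phase can be given its own group of $t$ unreserved valuations. The speaker chooses the order in which to exclude them, and the $t$ strengths. This gives $t!\,a^t$ code words.
\item Alternatively, each phase has $\lfloor t/2\rfloor$ moves. There are then at most $N/2-1$ such moves in all, so at least $N/2$ unreserved valuations remain before each. The speaker chooses one of the first $N/2$ that remain, and a strength. This gives $(aN/2)^{\lfloor t/2\rfloor}$ code words.
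\end{itemize}
In phase $r$, the holder of $f_r$ claims $q$ if $f_r(x_{r-1})=1$. In all other situations the scripts pass. If $x_r=0$, both reserved valuations survive. By Corollary \ref{cor:scripts} and Theorem \ref{thm:rep}, $q\in\Ext(T_A\oplus T_B)$ iff $x_r=1$. The agents build their theories without communicating, so Lemma \ref{lem:pc} applies.
\end{proof}

\begin{cor}\label{cor:tradeoff}
Let $s\geq2$, $b\geq4$ and $2\leq r<N$, and let $t$ be as above.
\begin{enumerate}
\item For fixed $s$ and $r$, we have $\mathsf R_r=\Omega(b^t)$ and $\mathsf D_r=O(b^t\log b)$, while $\mathsf D_N=O(\log b)$.
\item Both $\log\mathsf R_r$ and $\log\mathsf D_r$ equal $t\log(bN)\pm O(t\log r+\log\log b)$, uniformly in $s$, $r$ and $b$.
\item Along any family of parameters, $\mathsf R_r$ and $\mathsf D_r$ are polynomial in $bN$ iff $r=\Omega(N)$.
\item If the number of messages is unrestricted, the least deterministic and randomised costs are both $\Theta(N\log(bN))$.
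\end{enumerate}
\end{cor}
\begin{proof}
The first statement is immediate from Theorem \ref{thm:tradeoff}.

For either value of $M$, we have $\log\mathsf R_r\geq\log M-O(\log r)$. Indeed, if $r\log M\leq M/(72r^2)$ then $\mathsf R_r\geq M/(72r^2)$. Otherwise $\log M=O(\log r)$, and $\mathsf R_r\geq1$ suffices.

Since $t\geq1$ and $t+1\geq(N-1)/(r-1)\geq N/r$, we have $N\leq2rt$. Also $a\geq b/5$. Hence $t!\,a^t\geq(ta/e)^t\geq(bN/(10er))^t$, which gives the lower estimate in the second statement. The upper estimate follows from $\log N=O(t\log r)$.

The other value of $M$ has $\log M=\Omega(\lfloor t/2\rfloor\log(bN))$. So polynomial cost forces $t=O(1)$, that is, $r=\Omega(N)$. The converse follows from the upper bound. This proves the third statement.

For the fourth, the agents exchange their bases. At each turn they exchange the strengths of their offers, and the winner lists the valuations that it newly excludes. No valuation is listed twice, so the cost is $O(N\log(bN))$.

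For the matching lower bound, use the two-phase scripts with the first code, so that $M=(N-2)!\,a^{N-2}$. Alice encodes a string of $\lfloor\log M\rfloor=\Omega(N\log(bN))$ bits. Bob claims $q$ iff its inner product with his own string is odd. The inner product modulo 2 of $k$-bit strings has randomised cost $\Omega(k)$ for any number of messages \cite{CG}.
\end{proof}

For example, with just four ranks a dialogue costs $\Theta(N\log N)$ bits, whereas the best one-way summary costs $2^{N\log N-O(N)}$ bits.

\subsection{Small Theories at the Threshold}\label{sec:small}

The theories of Lemma \ref{lem:script} can be very large. We now give a direct construction, based on Example \ref{eg:timing}. It shows that agents who are one message short of $2^s$ can do little better than to hand over their theories.

\begin{thm}\label{thm:small}
Fix $s\geq2$. Consider pairs of theories with at most $n$ defaults and $O(n\log n)$ symbols in total, and with $b=2n$. On these pairs, $2^s$ messages and $O(\log n)$ bits suffice for every public query. For some public query, every randomised protocol with $2^s-1$ messages needs $\Omega(n)$ bits.
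\end{thm}
\begin{proof}
The upper bound is in Corollary \ref{cor:tradeoff}. For the lower bound we encode pointer chasing, for any $2\leq r<N$ and any power of two $M\geq2$.

List the public valuations as $v_1,\ldots,v_N$, and let $\gamma_i$ be a sentence whose models are $v_{i+1},\ldots,v_N$. A \emph{register} $y$ is a block of $\log M$ private atoms. For $x\in[M]$, the sentence $(y=x)$ is the conjunction of literals that gives $y$ its $x$-th value. For $1\leq i<r$, the holder of $f_{i+1}$ has a register $y_i$. Let $\theta_{1,x}$ be $\top$ if $x=f_1$, and $\bot$ otherwise. For $i\geq2$, let $\theta_{i,x}$ be the disjunction of the sentences $(y_{i-1}=z)$ with $f_i(z)=x$.

There are no facts. We list the defaults in decreasing priority. For each layer $i=1,\ldots,r-1$ in turn, and within it for $x=1,\ldots,M$ in turn, we have
\begin{align}\label{eq:triple}
\theta_{i,x}\Rightarrow\gamma_i,\qquad\gamma_i\Rightarrow(y_i=x),\qquad\top\Rightarrow\neg(y_i=x).
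\end{align}
The first belongs to the holder of $f_i$, and the other two to the holder of $f_{i+1}$. Last comes $\theta_{r,1}\Rightarrow\gamma_r$, which belongs to the holder of $f_r$. The $j$-th default from the bottom has rank $2j$ if it is Alice's, and $2j-1$ if it is Bob's.

We show by induction on $i\leq r$ that the construction of the extension reaches the state
\[
\Th(\set{\gamma_{i-1}}\cup\set{(y_j=x_j)\mid j<i}).
\]
This is the initial state when $i=1$. In this state, every consequent from an earlier layer is entailed or refuted, so those layers are never active again. Also, $\theta_{i,x}$ is entailed for $x=x_i$ and refuted for all other $x$.

Let $i<r$. The third default of Equation \ref{eq:triple} is applied for each $x<x_i$ in turn. Then $\theta_{i,x_i}\Rightarrow\gamma_i$ is applied. The second default is now blocked for all $x<x_i$. So $\gamma_i\Rightarrow(y_i=x_i)$ is applied next, unless its consequent is already known. This completes the induction.

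The extension therefore contains $\gamma_r$ iff $x_r=1$. For fixed $s$, there are $3M(r-1)+1$ defaults and $O(M\log M)$ symbols. Take $r=N-1$ and the largest $M$ that gives at most $n$ defaults, and apply Lemma \ref{lem:pc}.
\end{proof}

\subsection{Defaults without Antecedents}

The need for many messages comes from the antecedents. Priorities alone do not create it.

\begin{thm}\label{thm:super}
If all defaults have the form $\top\Rightarrow\phi$, then two messages and $O(N^2\log b)$ bits suffice.
\end{thm}
\begin{proof}
Call the set of defaults whose consequents are true in a model its \emph{pattern}. Of two distinct patterns, the better one is that which contains the highest default on which they differ. The construction of the extension goes through the defaults in decreasing order, and keeps each consequent that is consistent with what it has. So the models of the extension are the models of the facts with the best pattern.

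A model of the pooled facts is a pair of models of the agents' facts that agree on $\Sigma$. Improving either agent's pattern improves the pooled pattern. So the best pooled pattern over a public valuation $v$ is the union of the agents' best patterns over $v$.

Alice sends her base. For each pair $v,v'$ of its models, she says whether her best patterns over $v$ and $v'$ differ. If they do, she says which is better, and gives the rank of the highest default on which they differ. As no rank is shared, Bob can now compare the best pooled patterns over any two valuations that satisfy both bases. He answers whether all the best valuations satisfy $q$.
\end{proof}

\subsection{Partial Priorities}\label{sec:partial}

Theorem \ref{thm:rep} applies to each linearisation of a partial order separately. However, the saving in communication does not survive quantifying over linearisations.

\begin{thm}\label{thm:partial}
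Let $s\geq2$. Allow the defaults of Alice's highest rank to be mutually incomparable, with all other priorities as before. For some public sentence, deciding whether it is sceptically inferred needs $\Omega(b)$ bits, even with randomisation and any number of messages.
\end{thm}
\begin{proof}
Let Alice hold a non-empty $X\subseteq[M]$, and let Bob hold $Y\subseteq[M]$. Use the theories of Section \ref{sec:small} with $r=2$, where Bob's $f_2$ is the characteristic function of $Y$. Give Alice a register $z$, and replace $\theta_{1,x}$ by $(z=x)$. Above all other defaults, give her the incomparable defaults $\top\Rightarrow(z=x)$ for $x\in X$. These theories use ranks in $[b]$ for some $M=\Omega(b)$.

Each linearisation first applies one of the new defaults, which blocks the others, and each $x\in X$ is chosen by some linearisation. The construction then proceeds as before, with $x_1=x$. So $\gamma_2$ is sceptically inferred iff $X\subseteq Y$, that is, iff $X$ and $[M]-Y$ are disjoint. Set disjointness has randomised cost $\Omega(M)$ for any number of messages \cite{KS}. The restriction to non-empty $X$ is harmless, since one element can be placed in both $X$ and $Y$.
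\end{proof}

\subsection{Summary}

For a fixed number $s\geq2$ of public atoms, the cost depends on $b$ as follows.
\begin{center}
\begin{tabular}{l|l|l}
Theories & Messages & Bits\\\hline
Total priorities, no antecedents & $2$ & $O(\log b)$\\
Total priorities & $2\leq r<2^s$ & $\Omega(b^t)$ and $O(b^t\log b)$\\
Total priorities & $2^s$ & $O(\log b)$\\
Partial priorities, sceptical inference & any number & $\Omega(b)$
\end{tabular}
\end{center}

\section{Discussion and Conclusion}\label{sec:disc}

We have shown that what other agents can observe of a totally ordered PDL theory is exactly a dialogue strategy (Theorems \ref{thm:rep} and \ref{thm:fa}). Over a finite propositional public vocabulary, every regular strategy occurs (Theorem \ref{thm:def}). This answers the question of \cite{YMR15} as far as communication is concerned. Exchanging claims with their weakest links is optimal up to a constant factor in the worst case, and is exponentially cheaper than any one-way summary. For a fixed vocabulary, Corollary \ref{cor:tradeoff} gives the exact exponent of $b$ for every number of messages in between.

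Our approach has several limitations. Firstly, our dialogues are not argument games on a Dung framework. An offer discloses only a conclusion and a strength, and two offers compete for the turn even when they do not conflict. We have made no use of the representation theorems of \cite{YMR15,YMR16}. Our lower bounds do apply to any sound and complete two-agent protocol built on such a representation.

Secondly, the agents must share a scale of ranks and report their offers truthfully. Future work could ask which strategies remain sensible for agents with an interest in the outcome.

Thirdly, in first order logic a claim need not be finitely axiomatisable, and an offer need not be computable. The context in Theorem \ref{thm:fa} may accordingly have infinitely many facts. We have proved definability and the bounds on communication only in the propositional case, and have not closed the logarithmic gap in Corollary \ref{cor:tradeoff}(1).

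Lastly, we have not given a fully abstract semantics for partial priorities. Theorem \ref{thm:partial} shows that no such semantics can lead to equally short dialogues. It would also be interesting to determine the corresponding trade-offs for other treatments of priorities, such as those based on the last link principle \cite{Liao}.

\appendix

\section{The Pointer Chasing Bound}\label{app:pc}

We prove Lemma \ref{lem:pc}. The argument is an information-theoretic form of that of Nisan and Wigderson \cite{NW}, and is not new. We include it because our exponents depend on exactly how messages are counted.

\begin{proof}
Choose $f_1$ and all values of $f_2,\ldots,f_r$ uniformly and independently. By fixing the randomness of a protocol of cost $K$, we obtain a deterministic protocol of cost at most $K$ that is correct with probability at least $2/3$ on this distribution.

For $i\in[r]$, let $Z_i$ consist of the first $i$ messages together with $x_1,\ldots,x_{i-1}$. Its entropy is at most $L:=K+r\log M$. Fixing a value of $Z_i$ imposes conditions that each involve only one agent's input. So the two inputs are independent given $Z_i$.

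Let $\delta_i$ be the expected total variation distance between the distribution of $x_i$ given $Z_i$ and the uniform distribution on its range. The first speaker does not hold $f_1$, so $\delta_1=0$.

Let $i<r$. Given $Z_i$, both $x_i$ and message $i+1$ are functions of the input of the receiver of message $i$. The function $f_{i+1}$ belongs to the other agent. So $f_{i+1}$ has the same distribution given $Z_{i+1}$ as given $Z_i$. Let $\varepsilon_z(x)\in[0,1]$ be the distance from uniform of $f_{i+1}(x)$ given $Z_i=z$. Then
\begin{align}
\delta_{i+1}=\mathbb E\,[\varepsilon_{Z_i}(x_i)]\leq\delta_i+\frac1M\sum_{x\in[M]}\mathbb E\,[\varepsilon_{Z_i}(x)].
\end{align}
Write $I$ for mutual information in bits. Pinsker's inequality and the independence of the values of $f_{i+1}$ give
\begin{align}
\sum_{x\in[M]}\mathbb E\,[\varepsilon_{Z_i}(x)^2]\leq\sum_{x\in[M]}I(f_{i+1}(x);Z_i)\leq I(f_{i+1};Z_i)\leq L.
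\end{align}
By the Cauchy--Schwarz inequality, $\delta_{i+1}\leq\delta_i+\sqrt{L/M}$. Hence $\delta_r\leq r\sqrt{L/M}$.

The answer is a function of $Z_r$, so it equals $x_r$ with probability at most $1/2+\delta_r$. Therefore $\delta_r\geq1/6$, and $K+r\log M=L\geq M/(36r^2)$.
\end{proof}

\end{document}
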